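# The Minimax Error of $U$-Statistics in the Interactive Local Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a $U$-statistic of degree 2 can be estimated under $\epsilon$-local differential privacy (LDP) when interaction is unrestricted. Let $N=n\epsilon^2$, where $n$ is the number of users, and let $\gamma$ be the factorization norm of the kernel. For every kernel of rank at most $N$, the minimax mean squared error (MSE) is $1/N+\gamma^2/N^{3/2}$, up to logarithmic factors. Two rounds attain this rate, and no number of rounds improves it. For arbitrary kernels on $k$ values, LDP therefore matches the accuracy of pairwise secure computation only once $N$ reaches about $k^2$. We also study sample sizes below the rank. Every kernel can be estimated to constant accuracy once $N$ is about $\gamma$, and this is optimal in the worst case. For almost every sign kernel, we find the minimax MSE at all sample sizes.

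## 1 Introduction

Suppose that $n$ users hold i.i.d. inputs from an unknown distribution $\mu$ on $[k]$, and that an untrusted aggregator wants to estimate $U_f(\mu)=\mathbb E f(X,X')$. Each term of the corresponding $U$-statistic involves two users, so neither of them can compute and randomize it.

Write $N=n\epsilon^2$. Bell et al. (2020) showed that randomized response estimates any bounded kernel with MSE about $k^2/N$. They also showed that secure computation between pairs of users (2PC) gives MSE $O(1/N)$. They conjectured that LDP alone cannot give nontrivial error for arbitrary kernels and distributions.

Ghazi et al. (2023) settled the non-interactive problem up to logarithmic factors. For $N\ge k$ their rate is $\gamma^2/N$, where $\gamma=\gamma_2(f)$ is the factorization norm. They also gave a three-round protocol with MSE $O(1/N)$ once $n$ exceeds a polynomial in $\gamma\log k/\epsilon$, and asked whether the additional term in its error can be removed. Their lower bound does not apply to interactive protocols.

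Sharp interactive rates are known for particular quadratic functionals (Butucea et al., 2023). The general theory of Chen and Rakhlin (2025) has a gap that depends on the size of the model class. Feldman and Ghazi (2017) separate pairwise from single-input queries, and Gopalan et al. (2025) prove spectral lower bounds for a two-party version of the problem. To our knowledge, none of these results gives the interactive rate of a general kernel.

Our results are as follows.

1. For **every kernel** with $\operatorname{rank}(f)\le N$, the minimax MSE over all interactive protocols is
$$\tilde\Theta\big(1/N+\gamma^2/N^{3/2}\big).$$
This covers all kernels when $N\ge k$. The lower bound is our main contribution, and it answers the question of Ghazi et al. in the negative.
2. For every kernel and every sample size, two rounds give MSE $\tilde O(1/N+(\gamma/N)^{2/3})$. Constant accuracy thus requires only $N\approx\gamma$, whereas the non-interactive bounds scale with $\gamma^2$. An inner product kernel requires $N\gtrsim\gamma=\sqrt k$, which is a quantitative form of the conjecture of Bell et al.
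3. For almost every sign kernel and all $N$, the minimax MSE is
$$\tilde\Theta\big(1/N+\min\{N^{-1/2},\,k/N^{3/2}\}\big).$$
This also shows that the rank condition in the first result cannot be relaxed by a polynomial factor.

Section 2 fixes the model. Section 3 gives the protocol for the first result and Section 4 gives the lower bound. Section 5 treats sample sizes below the rank, and Section 6 states what remains open. All proofs are in the appendices.

## 2 Background

We assume $k\ge2$, $0<\epsilon\le1$ and $N\ge1$, and set $\ell=\log(10kN)$. The symbols $c$, $C$, $\lesssim$ and $\gtrsim$ involve absolute constants, and a tilde hides powers of $\ell$. Unmarked norms are Euclidean or operator norms. We write $e_x$ for the point mass at $x$.

### 2.1 $U$-Statistics

A kernel is a symmetric matrix $f\in[-1,1]^{k\times k}$, and our target is $U_f(\mu)=\mu^Tf\mu$. The sample $U$-statistic estimates it with MSE $O(1/n)$, so the two targets are interchangeable up to that error. We call $f$ *normalized* if its largest entry is $1$ and its smallest is $-1$. Any nonconstant kernel can be normalized by an affine map.

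**Definition 1.** The factorization norm $\gamma=\gamma_2(f)$ is the least number such that $f(x,y)=\gamma\langle a_x,b_y\rangle$ for some unit vectors $a_x,b_y$.

We always have $\gamma\le\sqrt k$. Let $W$ have the unit columns $w_x=(a_x,b_x)/\sqrt2$, and let $S$ swap the two blocks of coordinates. Since $f$ is symmetric,
$$f=\gamma\,W^TSW. \tag{1}$$
We also use the dual formula (Lee et al., 2008)
$$\gamma_2(f)=\max_{\|p\|=\|q\|=1}\|\operatorname{diag}(p)\,f\operatorname{diag}(q)\|_{\rm tr}. \tag{2}$$
Taking $p$ and $q$ constant shows that a sign kernel satisfies $\gamma\ge k/\|f\|$.

### 2.2 Local Differential Privacy

Users post messages on a public board, in any order and as often as the protocol requires. A message may depend on the board and on its sender's input and private coins. The transcript $\tau$ includes all public coins.

**Definition 2.** A protocol is $\epsilon$-LDP if changing one input changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. The minimax MSE is
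$$R_n(f)=\inf\ \sup_\mu\ \mathbb E\big(\widehat U(\tau)-U_f(\mu)\big)^2,$$
where the infimum is over all such protocols and all estimators.

In our protocols each user sends one bit. A user with a value $t\in[-M,M]$ sends $Z\in\{\pm1\}$ with mean $\epsilon't/M$, where $\epsilon'=\tanh(\epsilon/2)$. This *randomized response* is $\epsilon$-LDP, and $MZ/\epsilon'$ is unbiased for $t$ with variance $O(M^2/\epsilon^2)$.

## 3 Generic Two-Round Protocol from Sketching

Let $\hat\mu$ be a public distribution and put $d=\mu-\hat\mu$. Then
$$U_f(\mu)=2\hat\mu^Tf\mu-U_f(\hat\mu)+d^Tfd. \tag{3}$$
The quantity $\hat\mu^Tf\mu$ is the mean of the bounded function $f\hat\mu$, so it can be estimated with MSE $O(1/N)$. It remains to handle $d^Tfd$.

We follow the plan of Ghazi et al. (2023), who choose $\hat\mu$ by the projection mechanism of Błasiok et al. (2019). We then estimate $d^Tfd$ with an inner product sketch in the style of Alon et al. (1999). The sketch can be collected before $\hat\mu$ is known, which saves a round.

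**Algorithm 1.** The public parameters are the factorization (1), $m=\lceil\sqrt N\rceil$, and independent standard Gaussian vectors $g_1,\dots,g_m$.

1. *Round 1.* One third of the users produce an estimate $\hat a$ of $W\mu$, as in Lemma 1 of Appendix A. The aggregator picks a distribution $\hat\mu$ minimizing $\|W\hat\mu-\hat a\|$.
2. *Round 1, in parallel.* Another third is split into $2m$ equal groups. By randomized response they give unbiased estimates $A_j$ of $\langle g_j,W\mu\rangle$ and $A'_j$ of $\langle g_j,SW\mu\rangle$.
3. *Round 2.* The remaining users give an unbiased estimate $\widehat L$ of $\hat\mu^Tf\mu$.
4. The aggregator returns
$$2\widehat L-U_f(\hat\mu)+\frac\gamma m\sum_{j=1}^m\big(A_j-\langle g_j,W\hat\mu\rangle\big)\big(A_j'-\langle g_j,SW\hat\mu\rangle\big).$$

**Theorem 1.** *For every kernel, a two-round $\epsilon$-LDP protocol has MSE*
$$O\Big(\frac1N+\frac{\gamma^2\log^2k}{N^{3/2}}\Big).$$

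## 4 Lower Bound for Every Kernel

**Theorem 2.** *Let $f$ be a normalized kernel with $\operatorname{rank}(f)\le N$. Then*
$$R_n(f)\gtrsim\frac1N+\frac{\gamma^2}{\ell^4N^{3/2}}.$$
*Consequently, $R_n(f)=\tilde\Theta(1/N+\gamma^2/N^{3/2})$.*

There are sign kernels with $\gamma\gtrsim\sqrt k$, which gives the following.

**Corollary 1.** *For $N\ge k$, the largest minimax MSE among kernels on $[k]$ is $\tilde\Theta(1/N+k/N^{3/2})$. In particular, the threshold at which all kernels attain the 2PC rate is $N=k^2$, up to logarithmic factors.*

**Construction.** The hard distributions contain $B\approx\sqrt N$ random atoms $X_1,\dots,X_B$, each slightly too light to be located. From (2) we obtain a matrix $G$ that has operator norm at most one and correlation of order $\gamma$ with $f$. We add or subtract a signal proportional to $\sum_aG(X_a,\cdot)$. Its interaction with the atoms moves the statistic by about $\gamma B^{-3/2}\approx\gamma N^{-3/4}$.

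**Analysis.** An interactive protocol can learn a little about every atom, and then measure the signal in the directions that this knowledge suggests. To defeat this, we add a second family of atoms with random Gaussian masses. The proof has three main steps.

1. Given the transcript, the atoms still behave almost like independent samples.
2. A small shift of the Gaussian masses can therefore cancel the signal in all directions that the protocol measured heavily.
3. The shift depends on the transcript, so it cannot be built into a prior. We instead use it as a change of variables, separately for each transcript.

No step refers to the order of the messages, so the argument covers all interactive protocols.

Several ingredients have precedents. Heavy atoms mask a signal in the closeness testing instances of Batu et al. (2013). Step 1 is a form of the principle that privacy implies generalization (Dwork et al., 2015). Chakrabarti and Regev (2012) also pair opposite perturbations to cancel first-order terms. Issartel (2026) uses paired atoms in non-interactive lower bounds for additive functionals.

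## 5 Sample Sizes below the Rank

Theorem 1 becomes nontrivial at $N\approx\gamma^{4/3}$. A better choice of $\hat\mu$ lowers this threshold to $\gamma$.

**Theorem 3.** *For every kernel, a two-round $\epsilon$-LDP protocol has MSE*
$$O\big(\ell/N+(\gamma\ell^3/N)^{2/3}\big).$$

The proof covers the simplex by a small number of convex cells on which $f\mu$ is almost constant. Only the part of $\mu$ that can be predicted from its cell has to be learned. The cells come from the small databases of Blum et al. (2013). The information argument follows Russo and Van Roy (2016) and its use with convex constraints by Chen and Rakhlin (2025).

The next result shows that, below the rank, kernels with comparable norms can behave very differently.

**Theorem 4.**

*(a) Let $k=4^j\ge16$, and let $f(x,y)=(-1)^{\omega(x,y)}$, where $\omega$ is the standard symplectic form on $\mathbb F_2^{2j}$. Then $\gamma=\sqrt k$, and $R_n(f)\ge1/8$ whenever $N\le(\sqrt k-1)/16$.*

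*(b) Let $f$ be a uniformly random symmetric sign matrix. With probability $1-O(1/k)$, we have $\gamma=\Theta(\sqrt k)$ and, simultaneously for all $n$ and $\epsilon$,*
$$R_n(f)=\tilde\Theta\Big(\frac1N+\min\Big\{\frac1{\sqrt N},\frac k{N^{3/2}}\Big\}\Big).$$

Part (a) is in the tradition of the parity and subspace lower bounds of Kasiviswanathan et al. (2011) and Feldman and Ghazi (2017). It shows that the threshold in Theorem 3 is optimal. Part (b) shows that the impossibility conjectured by Bell et al. is exceptional: almost every kernel can be estimated to constant accuracy with $N=\operatorname{polylog}k$.

The bounds also apply to continuous inputs. Bell et al. and Ghazi et al. treat Lipschitz kernels in dimension one.

**Corollary 2.** *Fix $D$, and consider symmetric kernels on $[0,1]^D$ that are bounded by one and 1-Lipschitz in each argument. Up to powers of $\log N$, the worst-case minimax MSE is $1/N$ for $D\le3$ and $N^{-4/D}$ for $D\ge6$.*

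## 6 Concluding Remarks

**Comparison of the models.** For $N\ge k$, the errors are as follows, up to logarithmic factors.

| Protocols | MSE | Reference |
|---|---|---|
| Randomized response | $O(k^2/N)$ | Bell et al. (2020) |
| Best non-interactive | $\gamma^2/N$ | Ghazi et al. (2023) |
| Best interactive | $1/N+\gamma^2/N^{3/2}$ | Theorems 1 and 2 |
| Pairwise secure computation | $O(1/N)$ | Bell et al. (2020) |

Interaction divides the kernel-dependent term by $\sqrt N$, and the second round provides all of this gain.

**Limitations.** The lower bounds are for pure LDP. Algorithm 1 runs in time polynomial in $n$ and $k$, but we do not know an efficient version of the estimator in Theorem 3.

**Future work.** We have not determined the worst-case rate for $\sqrt k\ll N\ll k$. There, up to logarithms, it lies between $N^{-1/2}$ and $\min\{k/N^{3/2},(k/N^2)^{1/3}\}$. This gap is also why Corollary 2 omits dimensions 4 and 5.

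## A Details and Proofs for the Two-Round Protocol

We use a version of the vector randomizer of Duchi et al. (2018).

**Lemma 1.** *Let $W$ have unit columns. With $\Omega(n)$ users and one round, one can obtain $\hat a$ such that, for every unit vector $v$, the error $\langle v,\hat a-W\mu\rangle$ is centered and subgaussian with variance proxy $O(1/N)$.*

*Proof.* Give user $i$ a public standard Gaussian vector $h_i$, and let $Z_i$ be the randomized response to $\operatorname{sign}\langle h_i,w_{x_i}\rangle$. The vector $\sqrt{\pi/2}\,Z_ih_i/\epsilon'$ has mean $W\mu$. Its inner product with $v$ has absolute value $\sqrt{\pi/2}\,|\langle h_i,v\rangle|/\epsilon'$, which is subgaussian. Average these independent vectors. ∎

*Proof of Theorem 1.* If $N$ is below an absolute constant, return zero. Otherwise all groups in Algorithm 1 are nonempty. Privacy holds because each user sends one randomized response.

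The point $W\hat\mu$ is the projection of $\hat a$ onto a convex set containing $W\mu$. Hence
$$\|Wd\|^2\le\langle\hat a-W\mu,\,W\hat\mu-W\mu\rangle\le2\max_x|\langle\hat a-W\mu,w_x\rangle|,$$
and Lemma 1 gives $\mathbb E\|Wd\|^4\lesssim(\log k)/N$.

Let $M_j$ be the largest of the numbers $|\langle g_j,w_x\rangle|$ and $|\langle g_j,Sw_x\rangle|$, so that $\mathbb EM_j^4\lesssim\log^2k$. Given $g_j$, the estimates $A_j$ and $A'_j$ are independent, with variances $O(mM_j^2/N)$.

Now condition on $\hat\mu$. The $m$ products in the output are independent, and each has mean $\langle Wd,SWd\rangle=d^Tfd/\gamma$. Each has second moment
$$O\big(\|Wd\|^4+m^2\log^2k/N^2\big).$$
The last term of the output therefore estimates $d^Tfd$ with MSE $O(\gamma^2\log^2k/N^{3/2})$. Since $\widehat L$ has MSE $O(1/N)$, equation (3) completes the proof. ∎

## B Details and Proofs for the Lower Bound

### B.1 Transcripts

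We write sums over transcripts. For continuous messages, probabilities should be read as densities.

The probability of a transcript is a product of factors, each depending on one user's input (see, e.g., Duchi and Rogers, 2019). By privacy, each factor varies by a ratio of at most $e^\epsilon$. Rescale it to have minimum one and average over the inputs. This gives
$$P_\mu(\tau)=c(\tau)\prod_{i=1}^n\big(1+(\Phi_\tau\mu)_i\big),\qquad \Phi_\tau\in[0,e^\epsilon-1]^{n\times k}. \tag{4}$$
We usually write $\Phi$ for $\Phi_\tau$. Since $e^\epsilon-1\le2\epsilon$, the columns of $\Phi$ and their pairwise differences have squared norm at most $4N$. By multilinearity, (4) sums to one over $\tau$ even when $\mu$ is a signed measure of total mass one.

For a vector $\Delta$ of total mass zero, put $r_i(\Delta)=(\Phi\Delta)_i/(1+(\Phi\mu)_i)$. Then
$$\frac{P_{\mu+\Delta}(\tau)}{P_\mu(\tau)}=\prod_i(1+r_i(\Delta)),\qquad\sum_ir_i(\Delta)^2\le\|\Phi\Delta\|^2\le N\|\Delta\|_1^2. \tag{5}$$

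**Lemma 2.** *If two distributions satisfy $\mathbb E_{\tau\sim P_\mu}\|\Phi_\tau(\mu'-\mu)\|^2\le1/2$, then the protocol has MSE at least $(U_f(\mu)-U_f(\mu'))^2/8$ at one of them.*

*Proof.* Let $r_i=r_i(\mu'-\mu)$. The measure $(1+r_i)P_\mu$ is the law of the transcript when only user $i$ draws from $\mu'$, so $\mathbb Er_i=0$. Also $1+r_i\ge1/e$, and in this range $-\log(1+r)\le-r+r^2$. Thus $\mathrm{KL}(P_\mu\|P_{\mu'})\le1/2$.

By Pinsker's inequality, the two laws have common mass at least $1/2$. On every transcript, the two squared errors sum to at least $(U_f(\mu)-U_f(\mu'))^2/2$. The claim follows. ∎

**Lemma 3.** *Every normalized kernel satisfies $R_n(f)\gtrsim1/N$.*

*Proof.* We have $f(x,y)=2U_f(\frac{e_x+e_y}2)-\frac12U_f(e_x)-\frac12U_f(e_y)$. Since two entries of $f$ differ by $2$, two values of $U_f$ differ by at least $2/3$. Cut the segment between the corresponding distributions into $\lceil3\sqrt N\rceil$ equal parts. On one part, $U_f$ changes by $\Omega(N^{-1/2})$. Lemma 2 applies to its endpoints by (5). ∎

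Set $B=\lceil100\ell\sqrt N\rceil$. Call $\tau$ *stable at* $\mu$ if $P_{\mu'}(\tau)/P_\mu(\tau)\in[1/2,2]$ for every distribution $\mu'$ with $\|\mu'-\mu\|_1\le1/B$.

**Lemma 4.** *Under $P_\mu$, the transcript is unstable at $\mu$ with probability at most $1/(2500k^2)$.*

*Proof.* Fix $x,y$, and let $r_i=r_i(e_x-e_y)$ and $t=1/(4\sqrt N)$. Summing (4) for the signed measure $\mu+t(e_x-e_y)$ gives $\mathbb E\prod_i(1+tr_i)=1$. We have $|tr_i|\le1/2$ and $\sum_it^2r_i^2\le1/4$, so $\mathbb E\exp(t\sum_ir_i)\le e^{1/4}$.

By Markov's inequality, $\sum_ir_i(e_x-e_y)\le20\ell\sqrt N$ for all $x,y$, except with probability $k^2e^{1/4-5\ell}\le1/(2500k^2)$.

The vector $\Delta=\mu'-\mu$ is $\|\Delta\|_1/2$ times a convex combination of vectors $e_x-e_y$. On the event above, $|\sum_ir_i(\Delta)|\le1/10$ and $\sum_ir_i(\Delta)^2\le10^{-4}$. Now apply (5). ∎

### B.2 A Dual Certificate

Given a distribution $\lambda$, a matrix $G$ acts on $L^2(\lambda)$ by $(Gh)(x)=\mathbb E_yG(x,y)h(y)$. In the rest of this appendix, $\mathbb E_x$ and $\mathbb E_y$ denote expectations under $\lambda$.

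**Lemma 5.** *Suppose that $\operatorname{rank}(f)\le N$ and $\gamma\ge30$. There are a distribution $\lambda\ge1/(5k)$ and a matrix $G$ with the following properties.*

1. *Every row and every column of $G$ has mean zero and second moment at most $N$ under $\lambda$.*
2. *The operator norm of $G$ on $L^2(\lambda)$ is at most one.*
3. *$\mathbb E_{x,y}f(x,y)G(x,y)\ge\gamma/30$.*

*Proof.* Let $p,q$ attain (2), and let $O$ be the partial isometry in the polar decomposition of $\operatorname{diag}(p)f\operatorname{diag}(q)$. Its rank $m$ is at most $N$. The vectors $\alpha_x=\frac1m\sum_yO_{xy}^2$ and $\beta_y=\frac1m\sum_xO_{xy}^2$ are distributions. Define
$$\lambda_x=\frac{p_x^2+q_x^2+\alpha_x+\beta_x+1/k}5,\qquad G_0(x,y)=\frac{p_xO_{xy}q_y}{5\lambda_x\lambda_y}.$$
Then $\mathbb E_{x,y}fG_0=\gamma/5$. Since $p_x^2,q_x^2\le5\lambda_x$, the operator norm of $G_0$ is at most one. Using $\lambda_x^2\ge4p_x^2\alpha_x/25$, we get
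$$\mathbb E_yG_0(x,y)^2\le\frac{mp_x^2\alpha_x}{5\lambda_x^2}\le\frac{5m}4,$$
and the same bound holds for columns.

Let $G_1$ be $G_0$ centered in both arguments. Centering does not increase the operator norm. The average row and the average column of $G_0$ have norm at most one. The rows and columns of $G_1$ therefore have norm at most $\sqrt{5m/4}+1\le3\sqrt m$.

Centering $f$ in both arguments subtracts a matrix $h(x)+h(y)$ with $|h|\le3/2$. Because centering is self-adjoint, $\mathbb E_{x,y}fG_1\ge\gamma/5-3$. Take $G=G_1/3$. ∎

### B.3 The Hard Distributions

Set
$$\rho=5\sqrt\ell,\qquad T=\sqrt{NB},\qquad\theta=\frac{c_0}{\rho B^{3/2}},$$
where $c_0$ is a small absolute constant. Note that $\theta T\le c_0/(100\ell)$. Until the proof of Theorem 2, we assume
$$\operatorname{rank}(f)\le N,\qquad\gamma\ge C_1\rho\sqrt B, \tag{6}$$
where $C_1\ge30$ is a large constant chosen after $c_0$. Let $\lambda$ and $G$ be as in Lemma 5.

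Large entries of $G$ could make the perturbed probabilities negative, so we attach some extra mass to each atom. Define
$$b_x(y)=5B\theta\,\lambda_y\,|G(x,y)|\,\mathbb I[|G(x,y)|>T],\qquad\nu_x=b_x+(1-\|b_x\|_1)\lambda.$$
We have $\|b_x\|_1\le5B\theta N/T=5\theta T\le c_0$. Thus $\nu_x$ is a distribution, and $\|\nu_x-\lambda\|_1\le2c_0$.

Draw $X_a,Y_a,Y'_a$ independently from $\lambda$, for $a\in[B]$. We call
$$X_1,\dots,X_B,\ (Y_1,Y'_1),\dots,(Y_B,Y'_B)$$
the $2B$ *pieces*, in this order. Independently, draw $g$ from the standard Gaussian law conditioned on $[-\rho,\rho]^B$, and call its density $\pi$. Define
$$\mu_g=\frac\lambda5+\frac1{5B}\sum_a(e_{X_a}+\nu_{X_a})+\frac1{5B}\sum_a\Big[\Big(1+\frac{g_a}\rho\Big)e_{Y_a}+\Big(1-\frac{g_a}\rho\Big)e_{Y'_a}\Big].$$
This is a distribution in which each piece carries mass $2/(5B)$. Its mean over the pieces, denoted $\bar\mu$, does not depend on $g$. The signal is
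$$s=\sum_as_a,\qquad s_a(y)=\theta\lambda_yG(X_a,y),$$
and it has total mass zero.

**Lemma 6.** *With probability at least $0.99$ over the pieces, $\mu_g\pm s$ are distributions for all $g\in[-\rho,\rho]^B$.*

*Proof.* The terms of $s(y)$ with $|G(X_a,y)|>T$ are covered by the masses $\nu_{X_a}(y)/(5B)$.

Let $G'=G\,\mathbb I[|G|\le T]$. Since the columns of $G$ are centered, $|\mathbb E_xG'(x,y)|\le N/T=T/B$. The sum $\sum_aG'(X_a,y)$ has terms bounded by $T$ and variance at most $BN=T^2$. By Bernstein's inequality, with probability $0.99$ its absolute value is at most $C\ell T$ for every $y$. For small $c_0$ we have $C\ell T\theta\le1/5$, so these terms are covered by $\lambda_y/5$. ∎

Let $\mathbb P$ be the joint law of $g$, the pieces, and a transcript $\tau\sim P_{\mu_g}$. The signal is absent from this experiment.

**Lemma 7.** *There is a law $\mathbb P'$ within total variation distance $0.01$ of $\mathbb P$ with the following property. Given $\tau$, $g$ and the earlier pieces, each piece has density in $[1/5,5]$ with respect to its prior.*

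*Proof.* Changing one piece moves $\mu_g$ by at most $1/B$ in $\ell_1$. Suppose that $\tau$ is stable at $\mu_g$. By Bayes' rule, each piece then has density in $[1/4,4]$ given $\tau$, $g$ and all the other pieces. In all cases this density is at most $25k^2$, because $\lambda\ge1/(5k)$.

Let $p_j$ be the conditional probability of instability given $\tau$, $g$ and the pieces before the $j$-th. Averaging over the remaining pieces shows that the conditional density of piece $j$ lies in
$$[(1-p_j)/4,\ 4+25k^2p_j].$$
The $p_j$ form a martingale. By Lemma 4 and Doob's inequality, $\max_jp_j\le1/(25k^2)$ with probability at least $0.99$.

To define $\mathbb P'$, draw $(\tau,g)$ as under $\mathbb P$, and then draw the pieces in order from their conditional laws. Whenever a conditional density takes a value outside $[1/5,5]$, use the prior instead. The two procedures can be coupled to agree with probability at least $0.99$. ∎

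### B.4 Masking the Signal

Let $z_a=\Phi(e_{Y_a}-e_{Y'_a})$, and let $H$ have columns $z_a/(5B\rho)$. Then $\Phi(\mu_{g+u}-\mu_g)=Hu$. Choose $u$ to minimize $\|u\|^2+\|\Phi s+Hu\|^2$, and put
$$\Delta=s+\mu_{g+u}-\mu_g.$$
Both $u$ and $\Delta$ depend on $\tau$ and the pieces, **but not on $g$**.

**Lemma 8.** *With $\mathbb P$-probability at least $0.97$, we have $\|u\|^2+\|\Phi\Delta\|^2\le1/2$.*

*Proof.* Work under $\mathbb P'$ and condition on $(\tau,g)$. The minimum that defines $u$ equals
$$(\Phi s)^T(I+HH^T)^{-1}\Phi s. \tag{7}$$
Let $\Sigma$ be the covariance of $\Phi e_y$ for $y\sim\lambda$, so that $\operatorname{tr}\Sigma\le4N$.

*The masking atoms span the measured directions.* We use the argument of Ahlswede and Winter (2002) on the range of $\Phi$, which has dimension at most $k$. Put
$$M=\Sigma+\sqrt N I,\qquad A_a=M^{-1/2}(z_az_a^T+\sqrt N I)M^{-1/2},\qquad L=5\sqrt N.$$
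Then $0\preceq A_a\preceq LI$. By Lemma 7, the conditional mean of $z_az_a^T$ given the earlier pieces is at least $\frac25\Sigma$, so that of $A_a$ is at least $\frac25I$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-A_a/L}$ is at most $(1-\frac1{5L})I$. Applying the Golden–Thompson inequality $B$ times gives
$$\mathbb E\operatorname{tr}\exp\Big(-\sum_aA_a/L\Big)\le ke^{-B/(5L)}.$$
Hence $\sum_aA_a\succeq\frac B{10}I$, except with probability $ke^{-B/(10L)}\le0.01$. On this event, $\sum_az_az_a^T\succeq\frac B{10}\Sigma-B\sqrt NI$. Dividing by $25B^2\rho^2$ yields
$$I+HH^T\succeq\tfrac12(I+\Sigma/\Lambda),\qquad\Lambda=125B\rho^2. \tag{8}$$

*The remaining signal is small.* Define
$$\Psi(y)=(I+\Sigma/\Lambda)^{-1/2}\Phi(e_y-\lambda),\qquad V(x)=\mathbb E_yG(x,y)\Psi(y).$$
The rows of $G$ are centered. When (8) holds, (7) is therefore at most $2\theta^2\|\sum_aV(X_a)\|^2$.

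We have $\mathbb E_y\Psi\Psi^T\preceq\Lambda I$ and $\mathbb E_y\|\Psi\|^2\le4N$. Since $G$ has operator norm at most one, every probability density $\psi\le5$ with respect to $\lambda$ satisfies
$$\|\mathbb E_x\psi(x)V(x)\|^2\le5\Lambda,\qquad\mathbb E_x\psi(x)\|V(x)\|^2\le20N.$$
Split $\sum_aV(X_a)$ into its conditional means and a martingale. By Lemma 7,
$$\mathbb E\Big\|\sum_aV(X_a)\Big\|^2\le10B^2\Lambda+40BN\lesssim\rho^2B^3.$$
Thus $2\theta^2\|\sum_aV(X_a)\|^2$ has mean $O(c_0^2)$. For small $c_0$, it exceeds $1/2$ with probability at most $0.01$. Returning from $\mathbb P'$ to $\mathbb P$ costs another $0.01$. ∎

### B.5 Proof of Theorem 2

We first consider the centered functional $Q(\mu)=(\mu-\bar\mu)^Tf(\mu-\bar\mu)$.

**Lemma 9.** *Outside an event of $\mathbb P$-probability at most $0.03$, the condition $\|u\|\le1$ implies*
$$Q(\mu_g+\Delta)-Q(\mu_g-\Delta)\ge\theta\gamma/200.$$

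*Proof.* The difference equals $4d^Tf\Delta$, where $d=\mu_g-\bar\mu$. Condition on $g$, and write $d=\sum_{j\le2B}d_j$, where $d_j$ is the centered contribution of piece $j$. The $d_j$ are independent, and $\|fd_j\|_\infty\le\|d_j\|_1\le1/B$. We split $d^Tf\Delta$ into three parts.

*Diagonal terms.* Since the columns of $G$ are centered,
$$\mathbb E\sum_{a\le B}d_a^Tfs_a=\frac\theta5\,\mathbb E_{x,y}\Big[\big(f(x,y)+(f(\nu_x-\lambda))(y)\big)G(x,y)\Big].$$
By (1), $(f(\nu_x-\lambda))(y)=\gamma\langle W(\nu_x-\lambda),Sw_y\rangle$, and these two vectors have norms at most $2c_0$ and $1$. Apply the operator norm bound on $G$ to each coordinate, and then use Cauchy–Schwarz. This bounds the second summand's contribution to the expectation by $2c_0\gamma$ in absolute value.

For $c_0\le1/120$, the displayed mean is thus at least $\theta\gamma/300$. The terms are independent and bounded by $\theta\sqrt N/B$, so their sum has variance at most $\theta^2N/B\le\theta^2B$.

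*Off-diagonal terms.* For $j\ne a$, the operator norm bound gives $\mathbb E(d_j^Tfs_a)^2\le\theta^2/B^2$. These terms are centered. Two of them are uncorrelated unless they have the same unordered pair of indices. Their sum therefore has second moment at most $4\theta^2$.

By Chebyshev's inequality and (6), we conclude that $d^Tfs\ge\theta\gamma/400$ with probability at least $0.98$.

*The shift.* By Hoeffding's inequality, $\|fd\|_\infty\le C\sqrt{\ell/B}$ with probability at least $0.99$. If $\|u\|\le1$, then $\|\mu_{g+u}-\mu_g\|_1\le1/(\rho\sqrt B)$. The shift then changes $d^Tf\Delta$ by at most $C/B$. By (6) we have $\theta\gamma\ge c_0C_1/B$, so this change is at most $\theta\gamma/800$ for large $C_1$. ∎

**Lemma 10.** *Under (6), every $\epsilon$-LDP protocol with $n$ users estimates $Q$ with worst-case MSE $\Omega(\theta^2\gamma^2)$.*

*Proof.* Let $\mathcal E$ be the event on which $\|g\|_\infty\le\rho-1$ and the conclusions of Lemmas 6, 8 and 9 hold. A Gaussian tail bound and these lemmas give $\mathbb P(\mathcal E)\ge0.9$. On $\mathcal E$, both
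$$\mu_\pm=\mu_g\pm\Delta=\mu_{g\pm u}\pm s$$
are distributions. Define
$$p_0=\pi(g)P_{\mu_g}(\tau),\qquad p_\pm=\pi(g\pm u)P_{\mu_\pm}(\tau),\qquad E_\pm=|\widehat Q(\tau)-Q(\mu_\pm)|.$$
By (5) and Lemma 8, on $\mathcal E$ we have
$$p_+p_-=p_0^2\,e^{-\|u\|^2}\prod_i\big(1-r_i(\Delta)^2\big)\ge p_0^2\big(1-\|u\|^2-\|\Phi\Delta\|^2\big)\ge\frac{p_0^2}2.$$

Let $\int$ denote averaging over the prior of the pieces, summing over $\tau$, and integrating over $g$. Then $\int_{\mathcal E}p_0=\mathbb P(\mathcal E)$.

For fixed pieces and fixed $\tau$, the map $g\mapsto g'=g\pm u$ is a translation. After this substitution, $p_\pm$ becomes $\pi(g')P_{\mu_{g'}\pm s}(\tau)$, and $\mu_{g'}\pm s$ no longer depends on $\tau$. We can now sum over $\tau$ first, for each $g'$ and each choice of pieces allowed by Lemma 6. If $R$ is the worst-case MSE, this gives
$$\int_{\mathcal E}p_\pm\le1,\qquad\int_{\mathcal E}p_\pm E_\pm^2\le R.$$
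Lemma 9 and the Cauchy–Schwarz inequality now yield
$$\frac{0.9}{\sqrt2}\cdot\frac{\theta\gamma}{200}\le\int_{\mathcal E}\sqrt{p_+p_-}\,(E_++E_-)\le2\sqrt R.\qquad∎$$

*Proof of Theorem 2.* We show that every kernel of rank at most $N$, normalized or not, satisfies
$$R_n(f)+\frac1N\gtrsim\frac{\gamma^2}{\ell^4N^{3/2}}. \tag{9}$$
Carry out the construction for $2n$ users. If $\gamma<C_1\rho\sqrt B$, the right side of (9) is $O(1/N)$, and there is nothing to prove.

Otherwise, use the identity
$$Q(\mu)=U_f(\mu)-2\bar\mu^Tf\mu+U_f(\bar\mu).$$
Let $n$ users estimate the first term, and let the other $n$ estimate the second by randomized response. This estimates $Q$ with MSE at most $2R_n(f)+O(1/N)$. Since $\theta^2\gtrsim\ell^{-4}N^{-3/2}$, Lemma 10 gives (9).

For a normalized kernel, Lemma 3 absorbs the term $1/N$ on the left of (9). ∎

## C Details and Proofs for Sample Sizes below the Rank

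### C.1 Proof of Theorem 3

Fix $\eta\in(0,1]$ and let $t=\lceil2\eta^{-2}\log(4k)\rceil$. By Hoeffding's inequality, every $\mu$ has a list $J=J(\mu)\in[k]^t$ whose empirical distribution $\nu_J$ satisfies
$$\|f(\mu-\nu_J)\|_\infty\le\eta. \tag{10}$$

In the first round, $n_1=\lfloor n/2\rfloor$ users respond as in Lemma 1. Thus user $i$ has a public sign vector $\sigma_i(x)=\operatorname{sign}\langle h_i,w_x\rangle$ and sends a bit $Z_i$ with mean $\epsilon'\sigma_i(x_i)$. With arcsine applied entrywise,
$$\mathbb E\sigma_i\sigma_i^T=\tfrac2\pi\arcsin(W^TW)\succeq\tfrac2\pi W^TW.$$
The inequality follows from the power series of arcsine and the Schur product theorem.

Put any finitely supported prior on $\mu$, and let $\mathcal F_i$ consist of the sign vectors and responses before user $i$. Define
$$m_i=\mathbb E[\mu\mid\mathcal F_i],\qquad m_i'=\mathbb E[\mu\mid\mathcal F_i,J].$$
Pinsker's inequality gives
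$$I(J;\sigma_i,Z_i\mid\mathcal F_i)\ge\frac{\epsilon'^2}2\,\mathbb E\langle\sigma_i,m'_i-m_i\rangle^2\ge\frac{\epsilon'^2}\pi\,\mathbb E\|W(m_i'-m_i)\|^2.$$
The left sides sum to at most $t\log k$. For a uniformly random $i\in[n_1]$, it follows that
$$\mathbb E\|W(m_i'-m_i)\|^2\lesssim\frac{\log^2k}{\eta^2N}.$$

Take $\hat\mu=m_i$, and put $d=\mu-m_i$ and $d'=m_i'-m_i$. Condition (10) is convex in $\mu$, so $m'_i$ also satisfies it. Hence $\|f(d-d')\|_\infty\le2\eta$, and by (1),
$$|d^Tfd|\le|d'^Tfd'|+|(d+d')^Tf(d-d')|\le\gamma\|Wd'\|^2+8\eta.$$
Choose $\eta=(\gamma\log^2k/N)^{1/3}$; if this exceeds one, the theorem is trivial. Then $\mathbb E|d^Tfd|=O(\eta)$. Rounding $\hat\mu$ to a fixed finite $\eta$-net of the simplex in $\ell_1$ adds at most $4\eta$.

There are finitely many maps from sign vectors and responses to this net. We have shown that, for every finitely supported prior, some mixture of these maps has expected loss $O(\eta)$. By the minimax theorem and compactness of the set of mixtures, one mixture has expected loss $O(\eta)$ for every $\mu$.

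Use this mixture to choose $\hat\mu$, and estimate the linear term of (3) in the second round. The expected absolute error is $O(\eta+N^{-1/2})$.

Finally, run $O(\ell)$ copies in parallel on disjoint groups, and clip their median to $[-1,1]$. (If there are too few users for this, the bound is trivial.) Except with probability $1/N$, the error is $O((\gamma\ell^3/N)^{1/3}+\sqrt{\ell/N})$. This gives the stated MSE. ∎

### C.2 Proof of Theorem 4

**Part (a).** Put $q=\sqrt k$. The rows of $f$ are orthogonal, so $\|f\|=q$ and $\gamma=q$.

Let $\mu_0$ be uniform on the nonzero vectors. Let $V$ be a uniformly random $j$-dimensional subspace on which $\omega$ vanishes, and let $\mu_V$ be uniform on $V\setminus\{0\}$. Then $U_f(\mu_V)=1$, $U_f(\mu_0)=-1/(k-1)$ and $\mathbb E\mu_V=\mu_0$.

Two draws from $\mu_V$ coincide with probability $1/(q-1)$. Otherwise, by Witt's theorem, they are uniform over the $(k-1)(k/2-2)$ ordered pairs of distinct nonzero orthogonal vectors. Indexing all matrices by nonzero vectors, we obtain
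$$\operatorname{Cov}(\mu_V)=\frac1{k-1}\Big[\frac I{q-1}+\frac{\mathbf 1\mathbf 1^T+f-2I}{(q-1)(q+2)}-\frac{\mathbf 1\mathbf 1^T}{k-1}\Big]\preceq\frac{2I}{(k-1)(q-1)}.$$
For every transcript, it follows that
$$\mathbb E_V\|\Phi_\tau(\mu_V-\mu_0)\|^2\le\frac{8N}{q-1}\le\frac12.$$
Averaging over $\tau\sim P_{\mu_0}$ shows that Lemma 2 applies to $\mu_0$ and some $\mu_V$.

**Part (b), lower bound.** A random symmetric $m\times m$ sign matrix has norm at most $C(\sqrt m+t)$ with probability at least $1-4e^{-t^2}$ (Vershynin, 2018, Section 4.4). With probability $1-O(1/k)$, the kernel $f$ is therefore nonconstant, and every leading $m\times m$ submatrix $f_m$ satisfies
$$\gamma_2(f_m)\ge\frac m{\|f_m\|}\gtrsim\frac m{\sqrt{m+\log k}}.$$
In particular, $\gamma=\Theta(\sqrt k)$. Restricting the support of $\mu$ shows that $R_n(f)\ge R_n(f_m)$. Apply (9) to $f_m$ with $m=\min\{k,\lfloor N\rfloor\}$, and apply Lemma 3 to $f$. For $N<2$, Lemma 3 alone suffices.

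**Part (b), upper bound.** Theorem 1 covers $N\ge k$, so assume $N<k$.

For $m\in[k]$, let $\mathcal S_m$ be the set of vectors with exactly $m$ nonzero entries, each equal to $\pm1/m$. It has at most $(2k)^m$ elements. For $a,b\in\mathcal S_m$, the form $a^Tfb$ is a sum of independent signs whose squared coefficients total at most $2/m^2$. By Hoeffding's inequality and a union bound, with probability $1-O(1/k)$,
$$|a^Tfb|\lesssim\sqrt{(\log k)/m}\qquad\text{for all }m\text{ and all }a,b\in\mathcal S_m.$$

Apply Lemma 1 with $W=I$, and let $\hat\mu$ be a distribution nearest to $\hat a$ in $\ell_\infty$. Then $d=\mu-\hat\mu$ satisfies $\mathbb E\|d\|_\infty\lesssim\sqrt{(\log k)/N}$.

The convex hull of $\mathcal S_m$ is $\{v:\|v\|_1\le1,\ \|v\|_\infty\le1/m\}$. It contains $d/2$ when $m=\min\{k,\lfloor2/\|d\|_\infty\rfloor\}$. Therefore
$$(d^Tfd)^2\lesssim\big(1/k+\|d\|_\infty\big)\log k.$$
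Estimating the linear term of (3) and dropping $d^Tfd$ gives MSE $\tilde O(N^{-1/2})$. ∎

### C.3 Proof of Corollary 2

Here constants may depend on $D$. Let $f_j$ be $f$ with both arguments rounded to the centers of dyadic cubes of side $2^{-j}$. Then $f_0$ is constant, and $f_j-f_{j-1}$ is a kernel on $k=2^{jD}$ values with entries $O(k^{-1/D})$.

Stop at the first level with $k\ge N^2$, where the squared quantization error is $O(N^{-4/D})$. Split the users evenly among the $O(\log N)$ levels. By Theorems 1 and 3, a level with $k$ values contributes MSE
$$k^{-2/D}\,\tilde O\Big(\frac1N+\min\Big\{\frac k{N^{3/2}},\Big(\frac k{N^2}\Big)^{1/3}\Big\}\Big).$$
For $D\ge6$, the second entry of the minimum gives $\tilde O(N^{-4/D})$, because $k=O(N^2)$. For $D\le3$, bound the minimum by the geometric mean of its entries with weights $2/5$ and $3/5$. This mean is $k^{3/5}/N$, so each level contributes $\tilde O(1/N)$.

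The lower bound $1/N$ follows from Lemma 3. For the other lower bound, take the kernel of Theorem 4(a) with $k=\Theta(N^2)$ large enough that the theorem applies. Place its inputs in $[0,1]^D$ at mutual distances $\Omega(k^{-1/D})$. Multiply the kernel by $ck^{-1/D}$, and extend it in each argument using disjoint tent functions around these points. The result is bounded and 1-Lipschitz, and its minimax MSE is $\Omega(k^{-2/D})=\Omega(N^{-4/D})$. ∎
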